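# Minimax Rates in Nonconvex Risk-Constrained Learning from Repeated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much data is needed for two-step compositional risk-constrained learning, in which a conditional risk over labels is followed by a second risk over features. Suppose that $n$ features are observed, each with $k$ labels, and that the hypothesis class has VC dimension $d$. For every law-invariant coherent outer risk measure on $\mathcal L_1$ other than the expectation, and every law-invariant, Lipschitz, convex inner risk measure, the minimax error in optimality and feasibility has exact order

$$\sqrt{\frac dn}+\frac{1}{\sqrt{k\min\{k,\log(en/d)\}}}.$$

The losses are bounded but otherwise arbitrary, and the label distributions are unrestricted. Given enough features, accuracy $\epsilon$ therefore takes $\Theta(1/\epsilon)$ labels per feature, whereas nested sample averages take order $1/\epsilon^2$. The rate is attained by a new resampling scheme with signed weights. Nonconvex inner risks cost at most a polylogarithmic factor more, and some such factor is unavoidable. We also identify all pairs of risk measures in our class that are learnable with a fixed number of labels per feature. With one label, both must be expectations.

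## I. Introduction

Requirements such as safety and fairness are increasingly imposed on learning systems as explicit constraints. When these are expectations, they can be estimated from ordinary labeled examples, and their statistical theory is well developed [3], [4]. Expectations, however, can hide both rare outcomes and poorly served subpopulations.

Kalogerias and Pougkakiotis [1] proposed to treat these two sources of risk separately. An inner risk measure evaluates the loss conditionally on the features, and an outer risk measure evaluates the result across features. They study Lagrangian duality for this model, motivated in part by generalization from samples. The revised version of their companion paper [2] exhibits a mean–CVaR program with a duality gap and recovers strong duality for a modified model. Nothing below relies on duality.

One question precedes any learning algorithm for this model: *which data determine a two-step risk, and how accurately?* Nonatomic features never repeat, so a sample of feature–label pairs contains just one draw from each conditional law. The natural remedy is to collect $k$ labels per feature, for example from several annotators or repeated trials.

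To our knowledge, the best general guarantees come from nested sample averages, with error $\sqrt{d/n}+k^{-1/2}$ up to logarithms [5], [6]. Faster rates in $k$ are known for estimating a population of coin biases. Tian, Kong and Valiant [7] obtain $1/k$, and Vinayak et al. [8] obtain $1/\sqrt{k\log n}$ over a wide range of $k$. These are the closest results to ours. Threshold decisions from repeated binary trials are also studied in [9].

Three obstacles separate the coin problem from the model of [1]. First, the conditional law of the loss is an infinite-dimensional object. Second, both risks are nonsmooth, and composing polynomial approximations of the two multiplies their degrees, which leads back to $k^{-1/2}$. Third, hardness of estimation does not by itself imply hardness of learning.

We overcome all three. Theorems 1 and 2 give the rate in the abstract, up to constants, for all $k$ and all $n\ge d$. Thus an arbitrary convex risk of an arbitrary bounded loss needs no more repeated labels than the bias of a coin. Theorem 3 treats the nonconvex inner mappings allowed in [1], and Theorem 4 characterizes learnability for fixed $k$.

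***Notation:*** $\mathcal P$ is the set of probability laws on $[0,1]$, and $W_1$ is the Wasserstein distance. For $\mu\in\mathcal P$, $q_\mu$ is the quantile function and $\pi_\mu(t)=\int(z-t)_+\,d\mu(z)$, $t\in[0,1]$. The Fourier transform is $\mathcal F[\eta](\omega)=\int e^{\mathrm i\omega u}\eta(du)$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

## II. Signed Resampling for Convex Risk Measures

Let $\mathcal C_L$ be the class of law-invariant, convex, monotone, translation equivariant risk measures on $\mathcal L_1$ of a nonatomic space such that $\rho(0)=0$ and $|\rho(Z)-\rho(Z')|\le L\,\mathbb E|Z-Z'|$. We also view $\rho$ as a function of the law. It is then $L$-Lipschitz for $W_1$ and maps $\mathcal P$ into $[0,1]$.

Every real-valued law-invariant coherent risk measure on $\mathcal L_1$ belongs to some $\mathcal C_L$ [10, Ch. 6]. Examples are $\mathrm{CVaR}_\alpha$, with $L=1/\alpha$, and the mean-upper-semideviation of order one. We start with two standard consequences of convexity.

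> **Lemma 1.** If $\rho\in\mathcal C_L$, then $|\rho(\mu)-\rho(\nu)|\le L\|\pi_\mu-\pi_\nu\|_\infty$ for $\mu,\nu\in\mathcal P$. If $\rho$ is also coherent and is not the expectation, then $\rho(Z)>\mathbb EZ$ for every nonconstant $Z$.

*Proof.* Let $\zeta$ be a subgradient of $\rho$ at $Z\sim\mu$, so that $0\le\zeta\le L$. Choose $Z'\sim\nu$ comonotone with $\zeta$. The subgradient and Hardy–Littlewood inequalities give
$$\rho(\nu)-\rho(\mu)\ge\int_0^1q_\zeta\,(q_\nu-q_\mu).$$
The function $q_\zeta$ is a nonnegative combination of indicators $1_{[s,1]}$ with total weight at most $L$. Moreover, $\int_s^1q_\mu=\min_{t\in[0,1]}\{(1-s)t+\pi_\mu(t)\}$. The first claim follows, after also exchanging $\mu$ and $\nu$.

For the second claim, the risk envelope contains a nonconstant $\zeta$ of mean one. Hence $\rho(Z)\ge\int q_\zeta q_Z>\mathbb EZ$, because nonconstant nondecreasing functions on $(0,1)$ have positive covariance. ∎

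The next lemma serves both the upper and the lower bound.

> **Lemma 2.** Let $a\in(0,1]$, and let $\varphi$ be a real Borel function supported on $[-1,1]$ with $|\varphi|\le1$. There is a real function $\kappa$ with $\mathcal F[\kappa](\omega)=\omega^2\mathcal F[\varphi](\omega)$ for $|\omega|\le a$, and
> $$\int(1+|u|)^j|\kappa(u)|\,du\le Ca^{2-j},\qquad j=0,1,2.$$

*Proof.* Fix a real even Schwartz function $K$ with $\mathcal F[K]=1$ on $[-1,1]$. Put $K_a(u)=aK(au)$ and $\kappa=-\varphi*K_a''$. The Fourier identity is immediate. The bounds follow from $1+|u+s|\le(1+|u|)(1+|s|)$ and a change of variables. ∎

Now fix $\widehat\rho\in\mathcal C_L$, an integer $k\ge1$ and $r\in[1,k]$. Set
$$\lambda=k/8,\qquad a=a_0\sqrt{r/k},\qquad \tau=a\lambda,\qquad J=\lceil\log_2(2k)\rceil,$$
where the absolute constant $a_0\le1$ is chosen below. The estimator has three ingredients.

**Coordinates.** Let $\psi_\varnothing(z)=z$. For each dyadic interval $I\subseteq[0,1]$, let $\psi_I$ be the tent function of height one supported on $I$. Write $\psi_I(\mu)=\int\psi_I\,d\mu$. The Faber–Schauder expansion of $\pi_\mu$ is
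$$\pi_\mu(t)=(1-t)\psi_\varnothing(\mu)-\sum_I\frac{|I|}4\,\psi_I(\mu)\,\psi_I(t).\tag{1}$$
Let $\psi$ be the vector of $\psi_\varnothing$ and the $\psi_I$ with $|I|=2^{-j}$, $0\le j<J$. Define
$$\|v\|=|v_\varnothing|+\sum_{j<J}2^{-j-2}\max_{|I|=2^{-j}}|v_I|.$$
Then $\|\psi(z)\|\le2$. By (1) and Lemma 1,
$$|\widehat\rho(\mu)-\widehat\rho(\nu)|\le L\|\psi(\mu)-\psi(\nu)\|+L/k.\tag{2}$$
Consequently,
$$F(v)=\min\Big\{1,\ \inf_{\nu\in\mathcal P}\big[\widehat\rho(\nu)+L\|v-\psi(\nu)\|\big]\Big\}$$
is $L$-Lipschitz, takes values in $[0,1]$, and satisfies $|F(\psi(\mu))-\widehat\rho(\mu)|\le L/k$.

**Noise.** The density proportional to $(\sin(u/4)/u)^4$ has finite variance, and its Fourier transform vanishes outside $[-1,1]$. Let $\xi$ have independent coordinates with this law, divided respectively by
$$\tau_\varnothing=\tau/8,\qquad \tau_I=2^{-j/4}\tau/8\quad(|I|=2^{-j}).$$
The characteristic function of $\xi$ vanishes outside the box $\Theta=\{\theta:|\theta_I|\le\tau_I\text{ for all }I\}$. At most one tent per level is nonzero at any point, and $1+\sum_{j\ge0}2^{-j/4}<8$. Also, the expected maximum of $2^j$ absolute values drawn from this density is at most $C2^{j/2}$. Therefore
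$$\sup_{\theta\in\Theta,\ z\in[0,1]}|\langle\theta,\psi(z)\rangle|\le\tau,\qquad \mathbb E\|\xi\|\le C/\tau.\tag{3}$$

**Multipliers.** Apply Lemma 2 to $\varphi(s)=(1-s)1_{[0,1]}(s)$, for which $\omega^2\mathcal F[\varphi](\omega)=1+\mathrm i\omega-e^{\mathrm i\omega}$. The signed measure $\eta=\delta_1+\kappa(u)\,du$ then satisfies
$$\mathcal F[\eta](\omega)=1+\mathrm i\omega\qquad(|\omega|\le a).\tag{4}$$
Choose $a_0$ so that its total variation $w=1+\|\kappa\|_1$ is at most $1+r/(4k)$. Let $U_1,U_2,\dots$ be i.i.d. with law $|\eta|/w$, and let $\operatorname{sgn}=d\eta/d|\eta|$. By Lemma 2,
$$\mathbb E|U_1-1|\le Ca,\qquad \mathbb E|U_1-1|^2\le C.$$

Take $Z_1,Z_2,\dots$ i.i.d. with law $\mu\in\mathcal P$, and $N\sim\mathrm{Poisson}(\lambda)$. All sources of randomness are independent. Define
$$T=\xi+\frac1\lambda\sum_{j\le N}U_j\psi(Z_j),\qquad T^\circ=\xi+\frac1\lambda\sum_{j\le N}\psi(Z_j),\qquad W=\prod_{j\le N}w\operatorname{sgn}(U_j).$$
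With $V=F(T)$ and $V^\circ=F(T^\circ)$, the estimator is
$$g_t=\Big((V^\circ-t)_++W\big[(V-t)_+-(V^\circ-t)_+\big]\Big)1_{\{N\le k\}},\qquad t\in[0,1].\tag{5}$$
It uses only $Z_1,\dots,Z_k$.

> **Lemma 3.** For every $\mu\in\mathcal P$ and $t\in[0,1]$,
> $$\big|\mathbb Eg_t-(\widehat\rho(\mu)-t)_+\big|\le CL/\sqrt{kr}.$$
> Moreover, $g_1=0$ and $\int_0^1|\partial_tg_t|\,dt\le\Phi$, where $\Phi$ depends only on $N$ and the $U_j$, and
> $$1\le\Phi\le1+e^{r/4},\qquad\|\Phi\|_{\mathcal L_2}\le1+CLe^{r/4}\sqrt{r/k}.$$

*Proof.* The central identity is that, for every bounded Borel $G$,
$$\mathbb E[W\,G(T)]=\mathbb E\,G(\psi(\mu)+\xi).\tag{6}$$
Since $\mathbb E|W|=\mathbb Ew^N<\infty$, both sides define finite signed measures. It suffices to check $G(v)=e^{\mathrm i\langle\theta,v\rangle}$. The common factor $\mathbb Ee^{\mathrm i\langle\theta,\xi\rangle}$ vanishes unless $\theta\in\Theta$. For $\theta\in\Theta$, (3) gives $|\langle\theta,\psi(Z_j)\rangle|/\lambda\le a$. Integrating first over the $U_j$ by (4), and then over the $Z_j$ and $N$, the remaining factor on the left is
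$$\mathbb E\prod_{j\le N}\Big(1+\frac{\mathrm i\langle\theta,\psi(Z_j)\rangle}\lambda\Big)=\mathbb E\Big(1+\frac{\mathrm i\langle\theta,\psi(\mu)\rangle}\lambda\Big)^N=e^{\mathrm i\langle\theta,\psi(\mu)\rangle}.$$
This proves (6).

As $\eta$ has mass one, $\mathbb E[W\mid N,\xi,Z_1,Z_2,\dots]=1$. Without the indicator, (5) therefore has mean $\mathbb E(F(\psi(\mu)+\xi)-t)_+$. This is within $L/k+CL/\tau$ of $(\widehat\rho(\mu)-t)_+$. The indicator changes the mean by at most
$$\mathbb E\big[(1+w^N)1_{\{N>k\}}\big]\le2^{1-k}e^{\lambda(2w-1)}\le2e^{-k/4}.$$
Since $\tau=a_0\sqrt{kr}/8$ and $r\le k$, the bias bound follows.

Finally, let $S=\lambda^{-1}\sum_{j\le N}|U_j-1|$. Then $|V-V^\circ|\le\min\{1,2LS\}$, so we may take
$$\Phi=1+|W|\min\{1,2LS\}1_{\{N\le k\}}.$$
On $\{N\le k\}$ we have $|W|\le e^{r/4}$. Also $\mathbb ES^2=(\mathbb E|U_1-1|)^2+\mathbb E|U_1-1|^2/\lambda\le Cr/k$. ∎

**Remark 1.** Identity (6) removes the sampling noise exactly. Only $\xi$ remains, and it can be as small as $1/k$. The construction draws on deconvolution kernels [11] and the Poisson estimator of an exponential [12]. Resolving many disjoint events at the price of one, as in (3), was suggested by multidimensional quantum amplitude estimation [13].

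## III. Nonconvex Risk-Constrained Learning from Repeated Labels

For $i=0,\dots,m$, let $(X_i,Y_i)$ have an unknown law $\mathcal D_i$ on a product of Euclidean spaces. For a predictor $f$ with values in a Borel set $\mathcal A$, define
$$V_i^f(x)=\widehat\rho_i\big(\operatorname{Law}(\ell_i(f(x),Y_i)\mid X_i=x)\big),\qquad R_i(f)=\rho_i\big(V_i^f(X_i)\big).$$
This is the two-step risk of [1] with law-invariant components. We consider the problem
$$\boxed{\ \mathsf P^*=\inf_{h\in\mathcal H}\ R_0(h)\quad\text{subject to}\quad R_i(h)\le c_i,\quad i=1,\dots,m,\ }\tag{RCL}$$
which is assumed feasible. From each $\mathcal D_i$, the learner receives $n$ independent features, each with $k$ conditionally i.i.d. labels. The error of its output is
$$\operatorname{err}(f)=\max\{0,\ R_0(f)-\mathsf P^*,\ R_1(f)-c_1,\ \dots,\ R_m(f)-c_m\}.$$

> **Assumption 1.** The losses $\ell_i$ are Borel with values in $[0,1]$. The class $\mathcal H$ is a countable family of Borel predictors. It is either binary-valued with VC dimension at most $d$, or has at most $2^d$ elements, where $d\ge1$.

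> **Assumption 2.** All $\rho_i$ and $\widehat\rho_i$ belong to $\mathcal C_L$.

**Remark 2.** Countability only avoids measurability issues. Regression with Lipschitz losses is covered by passing to a sup-norm net of $\mathcal H$, since $R_i$ is then Lipschitz in that norm. No constraint qualification is needed.

For $B\ge1$, put
$$\varepsilon(B,k)=B^{-1/2}+\big(k\min\{k,\log(eB)\}\big)^{-1/2}.$$

> **Theorem 1.** Let Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $n\ge d_\delta:=d+\log((m+1)/\delta)$. There is a learner returning $f\in\mathcal H$ such that, with probability at least $1-\delta$,
> $$\operatorname{err}(f)\le CL^2\,\varepsilon(n/d_\delta,k).$$

*Proof.* Set $B=n/d_\delta$ and $r=\min\{k,\log(eB)\}$, and fix $i$. For each observed feature $X$ with labels $Y^{(1)},\dots,Y^{(k)}$, draw fresh $N,(U_j),\xi$. Let $g_{h,t}$ be (5) for $\widehat\rho_i$, evaluated at $Z_j=\ell_i(h(X),Y^{(j)})$. The same auxiliary variables are used for all $h$. Let $\widetilde\pi_h(t)$ be the average of $g_{h,t}$ over the $n$ features, and let $\pi_h(t)=\mathbb E(V_i^h(X_i)-t)_+$. Lemma 3, applied conditionally on $X$, gives
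$$|\mathbb E\widetilde\pi_h(t)-\pi_h(t)|\le CL/\sqrt{kr}.$$

The class $\{g_{h,t}\}$ has envelope $\Phi$. To bound its covering numbers, let $Q$ be a finitely supported law and $u\in(0,1]$. Under the law $\Phi^2dQ/Q\Phi^2$, the class $\mathcal H$ has a $u^2$-net in disagreement probability of size at most $(C/u^2)^d$. This is Haussler's bound [14] for VC classes and is trivial for finite ones. Replacing $h$ by its net point changes $g_{h,t}$ by at most $2u\|\Phi\|_{\mathcal L_2(Q)}$ in $\mathcal L_2(Q)$. For fixed $h$ and $t<t'$,
$$Q(g_{h,t}-g_{h,t'})^2\le\int_t^{t'}Q\big[\Phi\,|\partial_sg_{h,s}|\big]\,ds,$$
and the integral over $[0,1]$ is at most $Q\Phi^2$. Thus $\lceil u^{-2}\rceil$ values of $t$ suffice for each net point. The covering number at radius $u\|\Phi\|_{\mathcal L_2(Q)}$ is therefore at most $(C/u)^{Cd}$.

Under this entropy bound, the expected uniform deviation is at most $C\|\Phi\|_{\mathcal L_2}\sqrt{d/n}$ [15, Thm. 2.14.1]. The Talagrand–Bousquet inequality [16] then gives, with probability at least $1-\delta/(m+1)$,
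$$\sup_{h,t}|\widetilde\pi_h(t)-\mathbb E\widetilde\pi_h(t)|\le C\big(\|\Phi\|_{\mathcal L_2}B^{-1/2}+\|\Phi\|_\infty B^{-1}\big).$$
Since $e^{r/4}\le(eB)^{1/4}$ and $rB^{-1/4}\le C$, Lemma 3 bounds the right side by $CL\varepsilon(B,k)$.

Choose $\nu_h\in\mathcal P$ minimizing $\|\pi_{\nu}-\widetilde\pi_h\|_\infty$, which is possible by compactness, and set $\widetilde R_i(h)=\rho_i(\nu_h)$. By Lemma 1,
$$|\widetilde R_i(h)-R_i(h)|\le2L\|\widetilde\pi_h-\pi_h\|_\infty\le\epsilon:=CL^2\varepsilon(B,k).$$
With probability at least $1-\delta$, this holds for all $i$ and $h$. Return an $\epsilon$-minimizer of $\widetilde R_0$ subject to $\widetilde R_i\le c_i+\epsilon$ for all $i\ge1$. On the event above, every feasible hypothesis passes this test, so $\operatorname{err}(f)\le3\epsilon$. ∎

We now show that this rate is optimal. Fix a pair $(\rho,\widehat\rho)$, used in the objective and in all constraints. Let $\mathsf E^*(n,k,d)$ be the infimum of the $\epsilon$ with the following property. For all $m\le2^d$, all levels, and all losses and classes satisfying Assumption 1, some learner achieves $\operatorname{err}\le\epsilon$ with probability at least $9/10$ under every family of distributions for which (RCL) is feasible. The learner may be randomized and may return *any* Borel predictor.

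> **Lemma 4.** Let $\rho\in\mathcal C_L$, and let $\widehat\rho:\mathcal P\to[0,1]$ be Borel. Let $\Pi_0,\Pi_1$ be priors on the laws supported by a fixed finite subset of $[0,1]$. Put $Q_b=\int\mu^{\otimes k}\,\Pi_b(d\mu)$, and let $G_b$ be the law of $\widehat\rho(\mu)$ under $\Pi_b$. If
> $$H^2(Q_0,Q_1)\le\frac d{32n},\qquad\Delta:=\min_{t\in[1/4,1]}\rho\big((1-t)G_0+tG_1\big)-\rho(G_0)>0,$$
> then $\mathsf E^*(n,k,d)\ge\Delta/2$.

*Proof.* Take $m=0$, $\mathcal A=\{0,1\}$, and $X$ uniform on $[0,1)$. Labels are pairs $Y=(Y^0,Y^1)$, and $\ell(b,Y)=Y^b$. Split $[0,1)$ into $d$ equal regions, and let $\mathcal H$ consist of the $2^d$ classifiers constant on each region.

Subdivide the regions into $M$ equal cells in total. Draw $\sigma$ uniformly from $\{0,1\}^d$. For each cell, independently draw one law from $\Pi_0$ and one from $\Pi_1$. Given that $X$ lies in a cell of region $j$, let $Y^{\sigma_j}$ and $Y^{1-\sigma_j}$ be independent with these two laws, respectively. Let $h_\sigma$ equal $\sigma_j$ on region $j$, and let $t(f)$ be the Lebesgue measure of $\{f\ne h_\sigma\}$.

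Except with probability $n^2/M$, the observed features lie in distinct cells. Up to that error in total variation, we may treat the observations as i.i.d. given $\sigma$, with label law $Q_0\otimes Q_1$ ordered according to $\sigma_j$. Flipping $\sigma_j$ changes the law of this sample by at most $\sqrt{2nH^2(Q_0,Q_1)/d}\le1/4$ in total variation. Summing over regions, as in Assouad's lemma, gives $\mathbb E\,t(f)\ge3/8$. Hence, in the actual experiment,
$$\mathbb P\{t(f)\ge1/4\}\ge1/6-n^2/M.$$

Condition on $\sigma$, the data and the learner's randomness. Then $f$ is fixed, and the laws attached to unvisited cells remain independent with their priors. At each point, the distribution function of $V^f(X)$ therefore differs in mean by at most $n/M+M^{-1/2}$ from that of $(1-t(f))G_0+t(f)G_1$. The same estimate compares $V^{h_\sigma}(X)$ with $G_0$. Since $\rho$ is $W_1$-Lipschitz and $\mathsf P^*\le R_0(h_\sigma)$, for large $M$ we obtain $\operatorname{err}(f)\ge\Delta/2$ with probability at least $1/7$. Some realization of $\sigma$ and the cell laws has the same property. ∎

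The moment matching in the next proof follows the method of [17], [18].

> **Theorem 2.** Let $\rho,\widehat\rho\in\mathcal C_L$, with $\rho$ coherent. Suppose that $\rho$ is not the expectation, or that $\widehat\rho=\mathrm{CVaR}_\alpha$ for some $\alpha\in(0,1)$. There are $c,C>0$, depending only on $(\rho,\widehat\rho)$, such that for all $k\ge1$ and $n\ge d$,
> $$c\,\varepsilon(n/d,k)\le\mathsf E^*(n,k,d)\le C\,\varepsilon(n/d,k).$$

*Proof.* Constants may depend on the pair. The upper bound follows from Theorem 1, since $d_{1/10}\le Cd$ and $\operatorname{err}\le1$. We obtain the two terms of the lower bound separately.

*The first term.* The map $u\mapsto\rho(\mathrm{Ber}(u))$ is Lipschitz and increases from $0$ to $1$. It thus has a positive derivative at some $\beta\in(0,1)$. Under $\Pi_b$, let $\mu=\delta_1$ with probability $\beta+bs$, and $\mu=\delta_0$ otherwise. For small $s$, we have $H^2(Q_0,Q_1)\le Cs^2$ and $\Delta\ge cs$. Lemma 4 with $s=c\sqrt{d/n}$ gives $\mathsf E^*\ge c\sqrt{d/n}$.

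*The second term, step 1: linearization.* Put $\gamma(p)=\widehat\rho(\mathrm{Ber}(p))$, extended by constants outside $[0,1]$. If $\rho$ is not the expectation, choose $p_0\in(0,1)$ with $\gamma'(p_0)>0$. Otherwise $\gamma(p)=\min\{1,p/\alpha\}$ on $[0,1]$, and we choose $p_0=\alpha$. Define
$$\dot\gamma(z)=\lim_{s\downarrow0}\frac{\gamma(p_0+sz)-\gamma(p_0)}s,\qquad\Gamma(\nu)=\rho(\dot\gamma(Z)),\quad Z\sim\nu,$$
$$\operatorname{gap}(\nu_0,\nu_1)=\min_{t\in[1/4,1]}\Gamma\big((1-t)\nu_0+t\nu_1\big)-\Gamma(\nu_0).$$
The functional $\Gamma$ is $W_1$-Lipschitz. In the first case, set $A_0=\delta_0$ and $A_1=\frac12(\delta_{-1}+\delta_1)$. Lemma 1 gives $\operatorname{gap}(A_0,A_1)>0$. In the second case, exchange $A_0$ and $A_1$. The gap is again positive, because $\Gamma(\nu)=\alpha^{-1}\int\min\{z,0\}\,d\nu$.

*Step 2: matching low frequencies.* We have
$$\mathcal F[A_1-A_0](\omega)=\pm(1-\cos\omega)=\omega^2\mathcal F[\varphi](\omega),\qquad\varphi(s)=\pm\tfrac12(1-|s|)_+.$$
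For $a\in(0,1]$, take $\kappa$ from Lemma 2. It has integral zero, so
$$\nu_0=\frac{A_0+\kappa_+}{1+\|\kappa_+\|_1},\qquad\nu_1=\frac{A_1+\kappa_-}{1+\|\kappa_+\|_1}$$
are probability laws. Their Fourier transforms agree on $[-a,a]$, and $W_1(\nu_b,A_b)\le Ca$. Fix $a$ so small that $\Delta_0:=\operatorname{gap}(\nu_0,\nu_1)>0$.

*Step 3: the priors.* Let
$$r=\min\{k,\log(en/d)\},\qquad q=q_0\lceil r\rceil,\qquad v=v_0\sqrt{r/k},\qquad s=av/q.$$
Here $q_0\ge6$ is an integer, and $v_0>0$ satisfies $v_0\le\min\{p_0,1-p_0\}$ and $4ev_0^2\le p_0(1-p_0)$. Under $\Pi_b$, let $\mu=\mathrm{Ber}(p)$, where
$$p=p_0+v\sin(aZ/q),\qquad Z\sim\nu_b.$$
A polynomial in $p$ of degree at most $q$ is a trigonometric polynomial in $Z$ with frequencies in $[-a,a]$. The first $q$ moments of $p$ therefore agree under the two priors.

We have $(p-p_0)/s=(q/a)\sin(aZ/q)$ and $s\le1/q$. By dominated convergence, $(\gamma(p)-\gamma(p_0))/s\to\dot\gamma(Z)$ in $\mathcal L_1$ as $q\to\infty$, uniformly over $s\le1/q$. Fix $q_0$ large enough. Translation equivariance and positive homogeneity of $\rho$ then give
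$$\Delta\ge s\Delta_0/2\ge c/\sqrt{kr}.$$

*Step 4: indistinguishability.* If $r=k$, then $Q_0=Q_1$. Otherwise, let $P=\mathrm{Ber}(p_0)^{\otimes k}$ and $u=(p-p_0)/\sqrt{p_0(1-p_0)}$. The density of $\mathrm{Ber}(p)^{\otimes k}$ relative to $P$ is $\prod_{j\le k}(1+u\chi_j)$, where the $\chi_j$ are the standardized coordinates. Since $eku^2\le r/4$ and $q\ge r$, orthogonality gives
$$\Big\|\frac{dQ_1}{dP}-\frac{dQ_0}{dP}\Big\|_{\mathcal L_2(P)}^2=\sum_{j>q}\binom kj(\mathbb E_{\Pi_1}u^j-\mathbb E_{\Pi_0}u^j)^2\le4\sum_{j>q}4^{-j}.$$
Thus $H^2(Q_0,Q_1)\le\int|dQ_1-dQ_0|\le2^{1-q}\le d/(32n)$. Lemma 4 yields $\mathsf E^*\ge c/\sqrt{kr}$. ∎

**Remark 3.** For small target accuracy $\epsilon$, inverting the rate gives the following.

- If $k\le c/\epsilon$, no number of features suffices.
- If $k\ge C/\epsilon$, the required number of features is $\Theta(d/\epsilon^2)+d\exp(\Theta(1/(k\epsilon^2)))$.
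- The least possible total $nk$ is $\Theta\big(d/(\epsilon^4\log(1/\epsilon))\big)$.

In particular, the quadratic saving in $k$ requires very many features. With polynomially many, the saving is exactly a logarithmic factor. The lower bounds use uniformly distributed features, so the nonatomicity assumption of [1] does not remove them.

A notable feature of [1] is that the inner mapping need not be convex. Our last result in this section measures the cost of that freedom.

> **Theorem 3.** (a) Suppose that the inner mappings $\widehat\rho_i:\mathcal P\to[0,1]$ are only $L$-Lipschitz for $W_1$. Then Theorem 1 holds with the second term of $\varepsilon$ multiplied by $\log^{3/2}(2k)$.
>
> (b) For every $k\ge2$, there is a monotone, translation equivariant, $2$-Lipschitz $\widehat\rho$ such that, with $\rho=\mathbb E$ and for all $n$ and $d$,
> $$\mathsf E^*(n,k,d)\ge c\sqrt{\log k}\,/k.$$

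*Proof.* (a) Let $e_I$ be the Haar function equal to $1$ on the left half of $I$ and $-1$ on the right half. The Haar expansion corresponding to (1) is
$$\pi_\mu'=-\psi_\varnothing(\mu)-\tfrac12\sum_I\psi_I(\mu)e_I,$$
and $W_1(\mu,\nu)=\|\pi_\mu'-\pi_\nu'\|_{\mathcal L_1}$. The levels $j\ge J$ contribute at most $2^{1-J}\le1/k$ to this norm. Hence (2) holds with the norm
$$\|v\|_*^2=v_\varnothing^2+\tfrac14\sum_I|I|\,v_I^2,$$
and $\|\psi(z)\|_*\le2$. Take all noise parameters $\tau_I$ equal to $\tau/(J+1)$. The first bound in (3) persists, and $\mathbb E\|\xi\|_*\le CJ^{3/2}/\tau$. The proofs of Lemma 3 and Theorem 1 now apply unchanged, apart from this factor in the bias.

(b) We use block composition, as in polynomial degree lower bounds [19].

First, for every $M\ge1$ there are two laws on $\{0,1\}^M$ that agree on every set of fewer than $M/10$ coordinates, and whose supports are at Hamming distance at least $M/10$. Indeed, $D=\sum_{i<M/10}\binom Mi<2^{M/2}$. A maximal code of that distance has at least $2^M/D>D$ words. Some nonzero signed measure on the code thus annihilates all $D$ multilinear monomials of degree below $M/10$. Its normalized positive and negative parts are the required laws, which we number $0$ and $1$.

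Let $J\ge2$ now be the least integer with $J2^J\ge100k$. For $u_I\in[0,1]$, indexed by the dyadic intervals of levels $j<J$, put
$$\mu_u=\frac1J\sum_I|I|\Big[\frac{1+u_I}2\,\delta_{\operatorname{mid}I}+\frac{1-u_I}4\big(\delta_{\inf I}+\delta_{\sup I}\big)\Big].$$
Each $\mu_u$ is a probability law with mean $1/2$ and mean absolute deviation at least $1/8$. Generate $\Pi_b$ in three stages, with conditionally independent choices at each stage:

1. Draw $(b_j)_{j<J}$ from law number $b$ on $\{0,1\}^J$.
2. At level $j$, draw bits $(\beta_I)$ from law number $b_j$ on $\{0,1\}^{2^j}$.
3. With $q_j=2^{J-j}$, set $u_I=i/(q_j+1)$, where $i\sim\mathrm{Bin}(q_j+1,1/2)$ is conditioned to have parity $\beta_I$.

The two laws in stage 3 have the same first $q_j$ moments. Consider a monomial in $u$ of degree at most $k$. Call $I$ *heavy* if its exponent exceeds $q_j$, and call level $j$ heavy if it has at least $2^j/10$ heavy intervals. Given $(b_j)$, the expectation of the monomial depends only on the bits of heavy levels. Each heavy level uses degree greater than $2^J/10$, so there are fewer than $J/10$ of them. The expectation is therefore the same under both priors. As $\mu_u$ is affine in $u$, we obtain $Q_0=Q_1$.

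Next, take $u$ and $u'$ from the two supports. In at least $J/10$ levels, at least a tenth of the bits $\beta_I$ differ. Whenever they differ, $|I|\,|u_I-u_I'|\ge2^{-J-1}$. Thus every point of a set of measure at least $1/200$ lies in at least $J/200$ such intervals. The difference of the distribution functions is
$$f=-\frac1{4J}\sum_I|I|(u_I-u'_I)e_I.$$
On that set, its Haar square function $Sf$ is at least $cJ^{-1/2}2^{-J}$. Burkholder's inequality $t\,|\{Sf>t\}|\le3\|f\|_{\mathcal L_1}$ [20] gives
$$W_1(\mu_u,\mu_{u'})\ge cJ^{-1/2}2^{-J}\ge c\sqrt{\log k}\,/k.$$

Finally, let $\bar\mu$ denote the centered version of $\mu$. Let $\mathcal S$ consist of $\delta_0$ and the centered laws in the support of $\Pi_0$. Define
$$\widehat\rho(\mu)=\int z\,d\mu+\tfrac14\min_{\nu\in\mathcal S}W_1(\bar\mu,\nu).$$
The second term is translation invariant, $\frac12$-Lipschitz, and zero at point masses. Hence $\widehat\rho$ is monotone, translation equivariant and $2$-Lipschitz, and maps $\mathcal P$ into $[0,1]$. It equals $1/2$ under $\Pi_0$ and is at least $1/2+c\sqrt{\log k}/k$ under $\Pi_1$. Lemma 4 completes the proof. ∎

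## IV. The Risk-Neutral Case

Theorem 2 leaves out most pairs whose outer risk is the expectation. These are the only pairs for which a fixed number of labels can suffice.

> **Theorem 4.** Let $\rho,\widehat\rho\in\mathcal C_L$, with $\rho$ coherent, and fix $k$ and $d$. Then $\mathsf E^*(n,k,d)\to0$ as $n\to\infty$ if and only if $\rho$ is the expectation and, for some continuous $u:[0,1]^k\to\mathbb R$,
> $$\widehat\rho(\mu)=\int u\,d\mu^{\otimes k}\qquad\text{for all }\mu\in\mathcal P.\tag{7}$$
> In that case $\mathsf E^*=\Theta(\sqrt{d/n})$ for $n\ge d$. For $k=1$, the condition says that both risk measures are expectations.

*Proof.* If $\rho$ is not the expectation, Theorem 2 gives $\mathsf E^*\ge c/k$ for all $n\ge d$. So let $\rho=\mathbb E$.

Suppose that, on the laws supported by some finite set $S$, the function $\widehat\rho$ lies outside the span of the functions $\mu\mapsto\mu^{\otimes k}(\{z\})$, $z\in S^k$. This span is finite-dimensional and contains the constants. Hence a finitely supported signed measure of mass zero annihilates the span but not $\widehat\rho$. Its normalized positive and negative parts, suitably ordered, are priors with $Q_0=Q_1$ and $\Delta>0$. By Lemma 4, $\mathsf E^*$ is bounded away from zero.

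Otherwise, (7) holds on each finite $S$ with a symmetric kernel. Polarization identifies it as
$$u(z_1,\dots,z_k)=\frac1{k!}\sum_{\varnothing\ne A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}|A|^k\,\widehat\rho\Big(\frac1{|A|}\sum_{j\in A}\delta_{z_j}\Big).$$
This kernel is continuous and does not depend on $S$, so (7) extends to $\mathcal P$ by weak continuity. Each $R_i(h)$ is then the expectation of a bounded observable loss. The uniform deviation bound and selection rule in the proof of Theorem 1 give error $O(\sqrt{d/n})$. The first part of the proof of Theorem 2 gives the matching lower bound.

For $k=1$, (7) forces $u(z)=\widehat\rho(\delta_z)=z$. ∎

For example, the expected maximum of $k$ conditionally independent losses is a coherent inner risk satisfying (7). Its average over features is learnable at the classical rate from $k$ labels. Conditional CVaR is not learnable in this distribution-free sense for any fixed $k$.

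We can now compare with earlier work more precisely. The guarantees of [3], [4] concern the pair $(\mathbb E,\mathbb E)$. Theorem 4 shows that, within our class, no other pair admits a distribution-free guarantee from ordinary labeled examples. The nested sample averages of [5] use order $d/\epsilon^4$ labels, up to logarithms. Remark 3 identifies the optimal total when every feature receives the same number of labels. Multilevel designs [21] may lower the total by varying that number, but our lower bound still applies to their number of features and their largest number of labels per feature.

The dependence on $k$ and $\log n$ agrees with that found in [7], [8] for coin biases. What is new is that it holds for unrestricted label laws and every inner risk in $\mathcal C_L$, uniformly over a hypothesis class, and that it is unavoidable for learning under every coherent outer risk in $\mathcal C_L$ other than the mean. By Theorem 3(b), the same bound fails for general Lipschitz inner risks.

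## V. Conclusion

We found the minimax rate of two-step risk-constrained learning from repeated labels, for bounded losses and law-invariant risk measures. Any coherent departure from the expectation in the outer risk leads to the same rate, whichever inner risk in $\mathcal C_L$ is used. The upper bound rests on a signed resampling identity that exchanges sampling noise for much smaller artificial noise. The guarantees are statistical, and we make no claim about the cost of optimizing over $\mathcal H$. For nonconvex inner mappings, the exact power of the logarithm, between $1/2$ and $3/2$, remains open.

## References

[1] D. Kalogerias and S. Pougkakiotis, "Strong duality relations in nonconvex risk-constrained learning," arXiv preprint, Dec. 2023.

[2] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," arXiv:2206.11948, revised version.

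[3] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, 2023.

[4] H. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[5] Y. Hu, X. Chen, and N. He, "Sample complexity of sample average approximation for conditional stochastic optimization," *SIAM J. Optim.*, 2020.

[6] J. Duchi, T. Hashimoto, and H. Namkoong, "Distributionally robust losses for latent covariate mixtures," *Oper. Res.*, 2023.

[7] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

[8] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[9] "How deep should we retest? A precision phase transition in learning from repeated feedback," arXiv:2612.27957, 2026.

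[10] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming*, 2nd ed., SIAM, 2014.

[11] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, 1990.

[12] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, 2006.

[13] J. van Apeldoorn, "Quantum probability oracles & multidimensional amplitude estimation," *TQC*, 2021.

[14] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, 1995.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[16] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math.*, 2002.

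[17] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[18] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[19] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, 2013.

[20] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, 1973.

[21] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.
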